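# Mixing-Time Barriers between Fast-Mixing Policies in Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-level Monte Carlo actor-critic (Suttle et al., 2023) avoids a uniform mixing assumption by stating its guarantee in terms of the largest mixing time encountered during training. We ask how small this quantity can be made when the initial and the optimal policy both mix within $\tau$ steps. We construct an MDP in which *every* stationary policy of intermediate average reward has mixing time $2^{\Omega(\tau)}$. No parameterization and no update rule with moderate steps avoids this barrier. Such an example needs a very large state space: in every lazy MDP with $S$ states, two such policies with reward gap $\Delta$ are joined by an improving path with mixing time $O(\tau^2/\Delta+\tau^2\log(S\tau))$. We prove that the term $\tau^2/\Delta$ is necessary. For a Lipschitz policy class with $k$ bounded parameters, fixed in advance, the exponential barrier already occurs with $\widetilde O(\tau k)$ states.

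## 1 Introduction

An on-policy reinforcement learning (RL) algorithm draws its data from a Markov chain that changes whenever the policy changes. Finite-time analyses usually assume that all policies in the class mix at a common rate. Suttle et al. (2023) proposed a weaker requirement. For their Multi-level Actor-Critic (MAC), they state a complexity of $\widetilde O(\tau_{mix}^2\epsilon^{-2})$ for reaching squared gradient norm $\epsilon$, where

$$\tau_{mix}=\max_{t\le T}\tau_{mix}^{\theta_t}$$

involves only the policies that training visits. They leave a better dependence on $\tau_{mix}$ as future work.

The value of any such guarantee depends on the size of $\tau_{mix}$, which the algorithm itself determines. Consider a robot that must move its work from one station to a slightly better one. Heading for either station gives a rapidly mixing chain. Partway through training, the robot divides its time between the two. Travel earns nothing, so it must travel rarely, and its chain mixes slowly. One may hope that a better parameterization or update rule would avoid this stage.

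We study the least encountered mixing time over *all* routes between two policies. Suppose both mix within $\tau$ steps and their average rewards differ by $\Delta$. Our contributions, compared with earlier work in Table 1, are as follows.

- We construct an MDP with average rewards ranging over $[0,1]$ in which every policy with reward in $[1/4,3/4]$ has mixing time $2^{\Omega(\tau)}$. A guarantee with any positive power of $\tau_{mix}$ is then exponential for a run that passes through this range.
- We obtain the same barrier on small state spaces for any fixed policy class with a moderate covering number.
- We prove that improving paths must encounter mixing time $\Omega(\tau^2/\Delta)$, even with tabular policies on $\tau$ states.
- We construct, in every lazy MDP, an improving path that meets this bound up to an additive $O(\tau^2\log(S\tau))$.

**Table 1.** Bounds on the encountered mixing time.

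| Reference | Policies considered | $\tau_{mix}$ |
|---|---|---|
| Suttle et al. (2023); Patel et al. (2024) | Iterates of MAC | Left as a parameter |
| Ganesh et al. (2025) | Whole class | Assumed bounded |
| Zeng et al. (2023) | One improving path | No bound |
| **Theorem 4.3** | Every path, large $S$ | $2^{\Omega(\tau)}$ |
| **Theorem 4.4** | Every path in a fixed class | $2^{\Omega(\tau)}$ |
| **Theorem 4.5** | Every improving path | $\Omega(\tau^2/\Delta)$ |
| **Theorem 4.6** | Algorithm 1, every lazy MDP | $O(\tau^2/\Delta+\tau^2\log(S\tau))$ |

### 1.1 Related Works

**Actor-Critic.** MAC builds on the estimator of Dorfman and Levy (2022). Patel et al. (2024) give a global rate proportional to $\sqrt{\tau_{mix}}$. Ganesh et al. (2025) reach the rate $\widetilde O(T^{-1/2})$ under a mixing bound for the whole class. Hamza and Chen (2026) observe that assumptions on the iterates are circular, and avoid them in the discounted setting by sampling off-policy. Roger et al. (2026) use regularization to transfer a Doeblin condition from a reference policy. Our proofs do not use any of these guarantees.

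**Policy Landscapes.** The closest work is Zeng et al. (2023). They prove that superlevel sets of the average reward are connected in ergodic MDPs, by interpolating occupancy measures. Their path can mix arbitrarily slowly (Section 3.1). To our knowledge, connectivity under a mixing constraint has not been quantified before.

**Markov Chains.** Bounded changes of edge weights can alter mixing times substantially (Ding and Peres, 2013; Hermon and Kozma, 2020). Sums of rapidly mixing Lindbladians need not mix rapidly (Montañà-López et al., 2026). These results concern a prescribed perturbation, whereas Theorem 4.3 must defeat every state-dependent combination of two kernels. Its proof uses the confinement bound for expander walks (Ajtai et al., 1987). It also drives many components with one action, as in population control (Bertrand et al., 2019).

Our path removes memory from a controller in the manner of Derman and Strauch (1966). That this should cost a square in mixing time is suggested by the lifting theorem of Chen et al. (1999); see also Chatterjee (2023).

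## 2 Problem Formulation

Let $(\mathcal S,\mathcal A,p,r)$ be a finite MDP with $S=|\mathcal S|$ and $r\in[0,1]$. Policies are stationary and may be randomized. A policy $\pi$ has state kernel $P_\pi$ and reward vector $r_\pi$. If its stationary distribution $d^\pi$ is unique, its occupancy measure is $\rho^\pi(s,a)=d^\pi(s)\pi(a|s)$ and its average reward is $J(\pi)=\rho^\pi(r)$. We write $\mathrm{sp}(f)=\max f-\min f$, and

$$\|\pi-\pi'\|=\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_{TV},\qquad \kappa(P)=\max_{s,s'}\|P(s,\cdot)-P(s',\cdot)\|_{TV}.$$

The letters $c,C$ denote positive absolute constants.

### 2.1 Mixing Times along a Path

**Definition 2.1 (Mixing Time).** Let

$$\tau(\pi)=\min\{t\ge1:\max_s\|P_\pi^t(s,\cdot)-d^\pi\|_{TV}\le1/4\},$$

with $\tau(\pi)=\infty$ if $d^\pi$ is not unique. A policy of the latter kind makes our lower bounds trivial, so we ignore it when proving them.

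**Definition 2.2 (Encountered Mixing Time).** A *run* is a finite sequence of policies, and a *path* is a continuous curve of policies. For either, $\tau_{mix}$ is the supremum of $\tau(\pi)$ over its members. A path is *improving* if $J$ is nondecreasing along it. A run is *gradual* if consecutive occupancy measures are within $1/4$ in total variation.

The endpoints are denoted $\pi_0,\pi_1$. We put $P_i=P_{\pi_i}$, $\tau_i=\tau(\pi_i)<\infty$, $\bar\tau=\max(\tau_0,\tau_1)$ and $\Delta=J(\pi_1)-J(\pi_0)>0$.

## 3 Paths between Policies

### 3.1 Elements of Policy Interpolation

There are two standard ways to join $\pi_0$ to $\pi_1$. The first is the segment $(1-u)\pi_0+u\pi_1$. It chooses between the two policies afresh at every step, so it rarely follows either long enough to mix. It can be exponentially slow on $O(\bar\tau)$ states (Section 4.2).

The second is the segment $(1-u)\rho^{\pi_0}+u\rho^{\pi_1}$ of occupancy measures. It improves $J$ linearly, but provides no flow between the regions that the two policies occupy. In the MDP of Theorem 4.5, its interior policies have two absorbing states.

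### 3.2 Switching Interpolation

Our path lies between these two. A controller follows $\pi_i$ and redraws the index $i$ with probability $\gamma$ at each step. We then replace the index by its stationary conditional law given the state. A small artificial restart, used only to define the policy, controls rarely visited states.

Let $U$ be the kernel with uniform rows, and let $W=(I+U)/2$.

> **Algorithm 1: Switching interpolation**
>
> **Input:** $\pi_0,\pi_1$, position $u\in(0,1)$, rates $\gamma,\eta$.
>
> 1. Set $w_0=1-u$, $w_1=u$, $\zeta=\eta w_0w_1$ and $K_i=(1-\zeta)P_i+\zeta W$.
> 2. Find the stationary law $\nu(s,i)=\nu_i(s)$ of
> $$\mathbf K((s,i),(s',j))=K_i(s,s')\big[(1-\gamma)\mathbf 1\{i=j\}+\gamma w_j\big].$$
> 3. Set $d=\nu_0+\nu_1$ and $\lambda_i=\nu_i/d$.
> 4. **Return** $\bar\pi_u(\cdot|s)=\lambda_0(s)\pi_0(\cdot|s)+\lambda_1(s)\pi_1(\cdot|s)$.

## 4 Non-asymptotic Barrier Analysis

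We first give two exponential barriers, then the polynomial barrier for improving paths and the matching construction. All proofs are in the appendix.

### 4.1 Assumptions and Propositions

**Assumption 4.1.** The MDP is *lazy*: $p(s|s,a)\ge1/2$ for all $s,a$.

Replacing $p$ by $(I+p)/2$ enforces this without changing any stationary distribution or average reward. All our examples are lazy.

**Proposition 4.2.**

(a) Suppose $\kappa(P^T)\le1/2$. Then $\mathrm{sp}(V)\le2T\,\mathrm{sp}((I-P)V)$ for every function $V$, and $\|\xi\|_1\le2T\|\xi(I-P)\|_1$ for every signed measure $\xi$ of total mass zero.

(b) $\|\rho^{\pi'}-\rho^\pi\|_{TV}\le3\tau(\pi)\|\pi'-\pi\|$.

(c) Every policy $(1-u)\pi_0+u\pi_1$ has mixing time at most $\bar\tau2^{\bar\tau+2}$.

By (b), every path with finite $\tau_{mix}$ contains a gradual run with the same endpoints. Also, a run with steps of size at most $\alpha$ is either gradual or has $\tau_{mix}>1/(12\alpha)$.

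### 4.2 Exponential Barriers

Consider a lazy MDP with actions $\{0,1\}$ and reward $r(s,a)=a$. Let $\pi_b$ always play $b$, so that $\pi_1$ is optimal and $\Delta=1$. Call the MDP an *$m$-barrier* for a policy class $\mathcal F$ if:

1. $\tau_0,\tau_1\le8(m+1)$;
2. every $\pi\in\mathcal F$ with $J(\pi)\in[1/4,3/4]$ has $\tau(\pi)>(5/4)^m/10$;
3. every $\pi\in\mathcal F$ satisfies $|J(\pi)-S^{-1}\sum_s\pi(1|s)|\le1/30$.

By property 3, a step of size $2/5$ changes $J$ by less than $1/2$. Hence **every run in $\mathcal F$ from $J\le1/4$ to $J\ge3/4$ with steps of size at most $2/5$ has $\tau_{mix}>(5/4)^m/10$.**

**Theorem 4.3 (All Policies).** For every $m\ge2$ there is an $m$-barrier for the class of all policies. Its transition probabilities are all positive, and $\log\log S=O((5/4)^m\log m)$.

The state in this example carries a faint trace of the initial state, which a long string of identical actions erases. The dynamics scramble the state so strongly that a policy cannot use it to remember what it has been playing. A policy that uses both actions therefore almost never produces such a string.

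**Remark.** By Proposition 4.2(c), the best bound over all paths that depends on $\bar\tau$ alone is $2^{\Theta(\bar\tau)}$. Positivity gives the ergodicity condition of Suttle et al. (2023, Assumption 4.3) for every policy.

For a restricted class, a small state space suffices.

**Theorem 4.4 (Fixed Classes).** Let $m\ge2$, and let $\mathcal F$ be a class of two-action policies on a set of $4m\ell$ states. Suppose $\mathcal F$ is covered by $\mathcal N$ balls of radius $1/100$, and $\ell\ge5000\ln(9m\mathcal N)$. Then there is an $m$-barrier for $\mathcal F$ on this set. For the class of state-independent policies, $\ell=1$ suffices.

If $\pi_\theta$ is $L_\pi$-Lipschitz in $\theta\in\mathbb R^k$ and $\|\theta\|\le D$, then $\mathcal N\le(1+200L_\pi D)^k$. Thus $\widetilde O(mk)$ states suffice.

**Remark.** A state-independent policy here has $Q(s,a)=a-J$. Exact tabular natural policy gradient applies the same map to $(\pi(\cdot|s),Q(s,\cdot))$ at every state, so it preserves state independence. With steps as above, it crosses an exponential barrier on $4m$ states. Theorem 4.6 gives an improving path with $\tau_{mix}=O(m^2\log m)$ in the same MDP.

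### 4.3 The Barrier for Improving Paths

The next result makes the example of Section 1 quantitative. It allows the reward to fall somewhat below its initial value.

**Theorem 4.5 (Lower Bound).** Let $t_0,t_1\ge16$ be integers and $0<\Delta\le1/8$. There is a lazy two-action MDP on at most $\min(t_0,t_1)$ states, with policies $\pi_0,\pi_1$ of gap $\Delta$, such that $\pi_1$ is optimal, $\tau_i\le t_i$, and the following holds. Every gradual run from $\pi_0$ to a $\Delta/4$-optimal policy that keeps $J\ge J(\pi_0)-\Delta$ has

$$\tau_{mix}\ge c\,\frac{t_0t_1}{\Delta}.$$

**Theorem 4.6 (Upper Bound).** Under Assumption 4.1, any $\pi_0,\pi_1$ with finite mixing times and gap $\Delta>0$ are joined by an improving path with

$$\tau_{mix}\le C\left(\frac{\tau_0\tau_1}{\Delta}+\bar\tau^2\log\frac{2S\bar\tau}{\Delta}\right).$$

**Remark.** Theorem 4.6 assumes nothing about other policies, allows transient states, and does not involve the smallest stationary probability. The logarithm does not multiply the leading term. This is because the chain has at most one mode slower than $O(\bar\tau^2)$, and the proof treats that mode separately.

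### 4.4 The Minimax Barrier

For a pair of policies, take the infimum of $\tau_{mix}$ over improving paths. Let $\mathsf B(\tau,\Delta,S)$ be the supremum of this quantity over lazy MDPs with at most $S$ states and pairs with $\bar\tau\le\tau$ and gap $\Delta$.

**Corollary 4.7.** For integers $16\le\tau\le S$ and $0<\Delta\le1/8$,

$$c\,\frac{\tau^2}{\Delta}\le\mathsf B(\tau,\Delta,S)\le C\tau^2\Big(\frac1\Delta+\log S\Big).$$

In particular, $\mathsf B=\Theta(\tau^2/\Delta)$ when $\Delta\le1/\log S$. In contrast, $\sup_S\mathsf B(\tau,\Delta,S)\ge2^{c\tau}$ for all large $\tau$.

The display follows from Theorems 4.5 and 4.6 and Proposition 4.2(b). The last claim follows from Theorem 4.3 after multiplying the reward by $\Delta$.

## 5 Conclusions and Limitations

Fast mixing of the initial and optimal policies does not make the encountered mixing time small. For improving paths with a small gap, its optimal worst-case value is of order $\tau^2/\Delta$. With no restriction on the state space, or with a fixed policy class, it can be exponential. Lowering the power of $\tau_{mix}$ in the guarantee for MAC cannot remove these costs.

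Our lower bounds concern this parameter, and hence guarantees expressed through it. They are not sample complexity lower bounds for arbitrary learners; indeed, the rewards in Section 4.2 are easy to learn. Algorithm 1 uses the model and both endpoints. Finally, we do not determine the exact dependence on $S$. Up to powers of $\tau$, it lies between $\log\log S$ and $\log S$.

# Appendix

## A Preliminaries

We use the following standard facts (Levin and Peres, 2017, Chapter 4). The coefficient $\kappa(P)=\max_{0\le f\le1}\mathrm{sp}(Pf)$ is submultiplicative. It also bounds the $\ell_1$ contraction of measures of mass zero. For stationary $d$,

$$\tfrac12\kappa(P^t)\le\max_s\|P^t(s,\cdot)-d\|_{TV}\le\kappa(P^t).$$

In particular, $\kappa(P_\pi^{\tau(\pi)})\le1/2$. If corresponding rows of $P$ and $\widetilde P$ are within $\zeta$ in total variation, coupling gives

$$\kappa(\widetilde P^t)\le\kappa(P^t)+2\zeta t.\tag{1}$$

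**Proof of Proposition 4.2.** (a) Submultiplicativity gives $\sum_{t\ge0}\kappa(P^t)\le2T$. Let $n\to\infty$ in

$$V=\sum_{t<n}P^t(I-P)V+P^nV,\qquad \xi=\sum_{t<n}\xi(I-P)P^t+\xi P^n.$$

(b) We have $(d^{\pi'}-d^\pi)(I-P_\pi)=d^{\pi'}(P_{\pi'}-P_\pi)$. By (a), $\|d^{\pi'}-d^\pi\|_{TV}\le2\tau(\pi)\|\pi'-\pi\|$. Including the action adds at most $\|\pi'-\pi\|$.

(c) The kernel $P$ of the mixture dominates $P_i/2$ for some $i$. Hence $\kappa(P^{\tau_i})\le1-2^{-\tau_i-1}$. The $2^{\tau_i+2}$-th power of this number is below $1/4$. ∎

## B Analysis of the Exponential Barriers

Both constructions use a counter for repeated actions. Let $\mathcal Q=\{0,1\}\times\{1,\dots,m\}$. For $b\in\{0,1\}$ define the partial map

$$\delta_b(a,j)=\begin{cases}(b,1)&a\ne b,\\(b,j+1)&a=b,\ j<m,\\\text{undefined}&a=b,\ j=m.\end{cases}$$

Let $D_b(q,q')=\mathbf 1\{q'=\delta_b(q)\}$. Then $D_b^{m+1}=0$. Every point has at most $m$ preimages, so $\|D_b\|_2\le\sqrt m$.

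Call a binary word *good* if it has no $m+1$ equal consecutive letters. A good word beginning with $b$ can be applied to every counter $(1-b,j)$, and thus to at least half of $\mathcal Q$.

We specify jump kernels $\widehat P_b$ and let action $b$ have kernel $(I+\widehat P_b)/2$. Then $P_\pi=(I+\widehat P)/2$, where

$$\widehat P=\sum_b\Lambda_b\widehat P_b,\qquad\Lambda_b=\mathrm{diag}(\pi(b|\cdot)).$$

We call $\widehat P$ the *jump chain*. After $L$ steps, the actual chain has made an independent number of jumps, at most $L$.

If $\widehat P_b^{m+1}$ has identical rows, property 1 follows from Markov's inequality, since $m+1$ jumps take $2(m+1)$ steps on average. Put $L=\lfloor(5/4)^m/10\rfloor$. Property 2 amounts to $\tau(\pi)>L$, which is trivial if $L=0$.

### B.1 Proof of Theorem 4.3

**Construction.** A *particle* is a pair $(q,z)\in\mathcal Q\times\{\pm1\}$. Under action $b$ it moves according to

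$$M_b((q,z),(q',z'))=\frac1{4m}\Big(1+\frac{zz'}{30}D_b(q,q')\Big).$$

Equivalently, $M_b=U+(60m)^{-1}D_b\otimes\Sigma$, where $\Sigma(z,z')=zz'/2$ is an orthogonal projection. The second summand has norm at most $1/60$, and its products with $U$ on either side vanish. Thus $M_b$ is positive and doubly stochastic, and for $t\ge1$,

$$M_{b_1}\cdots M_{b_t}=U+(60m)^{-t}(D_{b_1}\cdots D_{b_t})\otimes\Sigma.\tag{2}$$

Set $\beta=\frac12(60m)^{-L}$ and $N=\lceil8\beta^{-2}(L+4)\rceil$. A state consists of $N$ particles, and $\widehat P_b=M_b^{\otimes N}$. Then $S=(4m)^N$ has the stated size. By (2), $\widehat P_b^{m+1}=U$, which gives property 1.

Norms below are in $L^2$ of the uniform law. Decompose each tensor factor into constants and mean-zero functions. Every resulting block other than the constants has norm at most $1/60$, so

$$\|\widehat P_b-U\|\le1/60.$$

**The law stays near uniform.** Fix any policy. Start its jump chain $X_0,X_1,\dots$ from the uniform law, and let $g_t$ be the density of $X_t$. Then

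$$g_{t+1}-1=\sum_b(\widehat P_b-U)^*\Lambda_bg_t,$$

so $\|g_{t+1}-1\|\le\|g_t\|/30$. By induction, $\|g_t\|\le2$ and $\|g_t-1\|\le1/15$. Letting $t\to\infty$ shows that $d^\pi$ is within $1/30$ of uniform in total variation. This gives property 3.

**Long repetitions are rare.** Suppose $J(\pi)\in[1/4,3/4]$. The norm of $\Lambda_b^{1/2}U\Lambda_b^{1/2}$ is the uniform mean of $\pi(b|\cdot)$, which is at most $3/4+1/30$. Hence

$$\|\Lambda_b^{1/2}\widehat P_b\Lambda_b^{1/2}\|\le\tfrac34+\tfrac1{30}+\tfrac1{60}=\tfrac45.$$

The probability that the actions at jumps $t,\dots,t+m$ all equal $b$ is therefore

$$\big\langle\Lambda_b^{1/2}g_t,\,(\Lambda_b^{1/2}\widehat P_b\Lambda_b^{1/2})^m\Lambda_b^{1/2}\mathbf 1\big\rangle\le2(4/5)^m.$$

So the first $L$ actions form a good word with probability at least $1-4L(4/5)^m\ge3/5$.

**Good words preserve the initial state.** Let $z_k(x)$ be the sign of particle $k$ in state $x$, and put

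$$A_x=\Big\{y:\frac1N\sum_kz_k(x)z_k(y)\ge\beta/2\Big\}.$$

First apply a *fixed* good word of length $t\le L$ to a uniform initial state. The particles are then independent. By (2), each product $z_k(X_0)z_k(X_t)$ has mean at least $\frac12(60m)^{-t}\ge\beta$. Hoeffding's inequality gives

$$\Pr(X_t\notin A_{X_0})\le e^{-N\beta^2/8}\le2^{-L-4}.$$

Now return to the policy. The probability of playing this word along a given state trajectory equals the fixed-word probability of the trajectory times a product of action probabilities. That product is at most one. So the probability of playing the word and having $X_t\notin A_{X_0}$ is at most $2^{-L-4}$.

There are fewer than $2^{L+1}$ words of length at most $L$. With probability at least $3/5-1/8$, therefore, $X_t\in A_{X_0}$ for all $t\le L$.

For each fixed $y$ and uniform $x$, Hoeffding's inequality also gives $\Pr(y\in A_x)\le2^{-L-4}\le1/16$. Averaging over uniform $x$,

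$$\mathbb E_x\big[P_\pi^L(x,A_x)-d^\pi(A_x)\big]\ge\tfrac35-\tfrac18-\tfrac1{16}>\tfrac14.$$

Hence $\tau(\pi)>L$. ∎

### B.2 Proof of Theorem 4.4

Partition the states uniformly at random into $4m$ blocks of size $\ell$, labelled by $(q,z)\in\mathcal Q\times\{\pm1\}$. Fix a block and a center $\pi$ of the cover. By Hoeffding's inequality for sampling without replacement, the block mean of $\pi(1|\cdot)$ differs from its global mean by more than $1/100$ with probability at most $2e^{-\ell/5000}$. The union of these $4m\mathcal N$ events has probability at most $8/9$.

Fix a partition for which none occurs. For every $\pi\in\mathcal F$, the block means are then within $3/100$ of its global mean and within $4/100$ of one another. For state-independent policies this holds already with $\ell=1$.

From block $(q,z)$, let $\widehat P_b$ jump to a uniform state of block $(\delta_b(q),z)$ when $\delta_b(q)$ is defined. Otherwise it jumps to a uniform state of block $(q,z')$, where $z'$ is a fresh fair sign. After $m+1$ jumps under action $b$, the state is uniform on the two blocks $((b,m),\pm1)$. This gives property 1.

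Every stationary distribution is uniform within blocks. Thus $J(\pi)$ is a convex combination of block means, which gives property 3. If $J(\pi)\in[1/4,3/4]$, each action has mean probability at most $3/4+4/100<4/5$ on each block.

Start uniformly in block $((0,1),z)$. Given the past and the current block, the state of the jump chain is uniform in that block. Each action therefore has conditional probability at most $4/5$. Redrawing the sign requires at least $m$ equal consecutive actions, so it occurs within $L$ jumps with probability at most $2L(4/5)^m\le1/5$. Comparing $z=1$ with $z=-1$ gives $\kappa(P_\pi^L)\ge3/5$. Hence $\tau(\pi)>L$. ∎

## C Proof of Theorem 4.5

Put $n=\lfloor\min(t_0,t_1)/8\rfloor\ge2$ and $q_i=4n/t_i\le1/2$. The states are $0,\dots,n$. Action 0 moves one step left with probability $q_0$, and action 1 moves one step right with probability $q_1$. Otherwise, or if the move would leave the interval, the state is unchanged. The reward is $1-\Delta$ at $0$, is $1$ at $n$, and is zero elsewhere.

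Let $\pi_i$ always play $i$. Then $J(\pi_0)=1-\Delta$ and $J(\pi_1)=1$. Under $\pi_i$, absorption takes expected time at most $n/q_i=t_i/4$, so $\tau_i\le t_i$.

For a policy in the run, let $d$ be its stationary law and $M=\sum_{0<k<n}d(k)$. Since $1-J=\Delta d(0)+M$, we have $M\le2\Delta\le1/4$ throughout. Initially $d(n)=0$. At the end $d(n)\ge3/4$, because $1-J\ge\Delta(1-d(n))$.

Consider the first policy with $d(n)\ge1/4$. The run is gradual, so $d(n)\le1/2$ and hence $d(0)\ge1/4$. Both ends lie in the unique recurrent class. The chain is therefore an irreducible birth-and-death chain, and is reversible. Its edge flows satisfy

$$e_k:=d(k)P(k,k+1)=d(k+1)P(k+1,k)\le\min\{q_1d(k),\,q_0d(k+1)\}.$$

Take $f(k)=(k-1)_+/(n-1)$ if $q_1\le q_0$, and $f(k)=\min(k,n-1)/(n-1)$ otherwise. In either case $\mathrm{Var}_df\ge d(0)d(n)\ge1/16$, while

$$\sum_ke_k(f(k+1)-f(k))^2\le\frac{M\min(q_0,q_1)}{(n-1)^2}\le\frac{32\Delta}{n\max(t_0,t_1)}\le\frac{512\Delta}{t_0t_1}.$$

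By the variational formula for the spectral gap, the relaxation time satisfies $t_{rel}\ge t_0t_1/(8192\Delta)$. An irreducible, aperiodic, reversible chain has mixing time at least $(t_{rel}-1)\ln2$ (Levin and Peres, 2017, Theorem 12.5). The mixing time is also at least one, so it is at least $t_{rel}/3$. ∎

## D Analysis of Switching Interpolation

### D.1 Parameters and Stationary Measures

Put $n_i=5\tau_i$, $\bar n=5\bar\tau$ and $x=2S\bar\tau/\Delta$. Run Algorithm 1 with

$$\gamma=\frac{\Delta}{200\bar\tau},\qquad\eta=c_1x^{-5},$$

where $c_1$ is a small absolute constant. Define

$$H=8\bar n^2,\qquad R=H+\frac{36\min(n_0,n_1)}\gamma,$$

$$t=\Big\lceil4R\ln64+4H\ln\big(512\sqrt{\bar nS/\eta}\big)\Big\rceil,\qquad T=2t+\bar n.$$

Then $T\le C(\tau_0\tau_1/\Delta+\bar\tau^2\ln(x/c_1))$, with $C$ independent of $c_1$. Consequently $\eta ST^2/\Delta\le Cc_1x^{-1}\ln^2(x/c_1)$. This tends to zero with $c_1$, uniformly in $x\ge2$. We may therefore fix $c_1$ so that

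$$\eta ST^2\le c_0\Delta,\tag{3}$$

where the absolute constant $c_0\le1/200$ is chosen in Lemma D.3. In particular, $\eta\le\gamma$ and $\eta T\le1/32$. Also, $T$ has the order claimed in Theorem 4.6.

Fix $u\in(0,1)$. By (1),

$$\kappa(K_i^{n_i})\le2^{-5}+2\zeta n_i\le1/16.\tag{4}$$

The kernel $\mathbf K$ is positive, and its index has stationary law $(w_0,w_1)$. So $\nu_i=w_i\mu_i$ for probability measures $\mu_i$. The stationarity equations give

$$d=\nu_0K_0+\nu_1K_1,\qquad\mu_i=(1-\gamma)\mu_iK_i+\gamma d.$$

Iterate the second equation and use $(1-\gamma)^{\bar n}\ge1/2$. This yields the pointwise inequalities

$$\mu_iK_i^k\le2\mu_i\quad(k\le n_i),\qquad\sum_{k<n_i}dK_i^k\le\frac2\gamma\mu_i.\tag{5}$$

Write $\bar P=P_{\bar\pi_u}$, and define $K(s,\cdot)=\sum_i\lambda_i(s)K_i(s,\cdot)$. Then $K=(1-\zeta)\bar P+\zeta W$ is lazy and $dK=d$. Hence $d(s)\ge\zeta/(2S)$ for all $s$.

### D.2 Mixing Analysis

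**Lemma D.1.** On the mean-zero subspace $L_0^2(d)$, the two largest singular values of $K$ satisfy $\sigma_1\le e^{-1/(4R)}$ and $\sigma_2\le e^{-1/(4H)}$. Missing singular values are taken to be zero.

*Proof.* Fix $f$, and put $a_i=\mu_i(f)$ and

$$\Gamma_i(s)=\sum_{s'}K_i(s,s')(f(s')-f(s))^2,\qquad\mathcal E_i=\mu_i(\Gamma_i),\qquad\mathcal E=w_0\mathcal E_0+w_1\mathcal E_1.$$

Thus $\mathcal E=\sum_{s,s'}d(s)K(s,s')(f(s')-f(s))^2$. For a $K_i$-chain started from any law $\alpha$, Cauchy–Schwarz gives

$$\mathbb E(f(X_k)-f(X_0))^2\le k\sum_{l<k}\alpha K_i^l(\Gamma_i).\tag{6}$$

**Variance within an index.** For two rows $\alpha,\alpha'$ of $K_i^{n_i}$, Cauchy–Schwarz and (4) give

$$(\alpha f-\alpha'f)^2\le\|\alpha-\alpha'\|_1\,(\alpha+\alpha')((f-a_i)^2)\le\tfrac18(\alpha+\alpha')((f-a_i)^2).$$

Average over two independent starting states with law $\mu_i$. By (5),

$$\mathrm{Var}_{\mu_i}(K_i^{n_i}f)\le\tfrac18\mu_iK_i^{n_i}((f-a_i)^2)\le\tfrac14\mathrm{Var}_{\mu_i}f.$$

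By Jensen's inequality, (5) and (6), $\mu_i((f-K_i^{n_i}f)^2)\le2n_i^2\mathcal E_i$. The triangle inequality for standard deviations now gives

$$\mathrm{Var}_{\mu_i}f\le8n_i^2\mathcal E_i.\tag{7}$$

**Variance between indices.** Start a $K_i$-chain from $d$. Average the inequality

$$(f(X_0)-a_i)^2\le2(f(X_0)-f(X_k))^2+2(f(X_k)-a_i)^2$$

over $0\le k<n_i$ and take expectations. By (5)–(7),

$$d((f-a_i)^2)\le\frac{4n_i}\gamma\mathcal E_i+\frac4{n_i\gamma}\mathrm{Var}_{\mu_i}f\le\frac{36n_i}\gamma\mathcal E_i.$$

Since $w_{1-i}\mu_{1-i}\le d$, it follows for each $i$ that

$$w_0w_1(a_0-a_1)^2\le w_i\,d((f-a_i)^2)\le\frac{36n_i}\gamma\mathcal E.$$

**Conclusion.** We have $\mathrm{Var}_df=\sum_iw_i\mathrm{Var}_{\mu_i}f+w_0w_1(a_0-a_1)^2$. Hence $\|f\|^2\le R\mathcal E$ on $L_0^2(d)$. On the subspace $a_0=a_1=0$, which has codimension at most one in $L_0^2(d)$, we have $\|f\|^2\le H\mathcal E$. Finally, $K(s,s)\ge1/2$ implies

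$$\|f\|^2-\|Kf\|^2=\sum_sd(s)\mathrm{Var}_{K(s,\cdot)}f\ge\mathcal E/2.$$

The min-max principle gives $\sigma_1^2\le1-1/(2R)$ and $\sigma_2^2\le1-1/(2H)$. ∎

**Lemma D.2.** For every $u\in(0,1)$, $\kappa(\bar P^T)\le1/4$.

*Proof.* **Separating the slow mode.** Let $A=K^t$ on $L_0^2(d)$, with leading singular values $s_1,s_2$. The product of the two leading singular values is the norm of the second exterior power, so it is submultiplicative. Lemma D.1 gives

$$s_1\le e^{-t/(4R)}\le1/64,\qquad s_1s_2\le e^{-t/(4H)}.$$

Write $A=B+E$, where $B$ has rank at most one, $\|B\|=s_1$ and $\|E\|=s_2$. Then $B^2=aB$ for a scalar with $|a|\le s_1$. Therefore

$$\|A^2-aA\|=\|BE+EB+E^2-aE\|\le4e^{-t/(4H)}.\tag{8}$$

**Comparison with the heavier index.** Choose $i$ with $w_i\ge1/2$, and let $j=1-i$. For $0\le f\le1$, write

$$K^{n_i}f=K_i^{n_i}f+g.$$

The $K$-chain can be run by drawing an index from $\lambda(s)$ at each step. Couple it with the $K_i$-chain until it first draws $j$. Then $|g(s)|\le q(s)$, where $q(s)$ is the probability, starting from $s$, of such a draw within $n_i$ steps. By stationarity, $d(q)\le n_iw_j$. Thus $h=g-d(g)$ satisfies

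$$\mathrm{sp}(h)\le2,\qquad\|h\|\le\sqrt{n_iw_j}.$$

Since $\min_sd(s)\ge\eta w_j/(4S)$, (8) gives

$$\|(A^2-aA)h\|_\infty\le4e^{-t/(4H)}\sqrt{n_iw_j}\sqrt{\frac{4S}{\eta w_j}}\le\frac1{64}.$$

The factor $w_j$ cancels, so this bound is uniform in $u$. Together with (4), it gives

$$\mathrm{sp}(K^{2t+n_i}f)\le\tfrac1{16}+2|a|+\tfrac2{64}\le\tfrac18.$$

So $\kappa(K^T)\le1/8$. By (1), $\kappa(\bar P^T)\le1/8+2\zeta T\le1/4$. ∎

### D.3 Average Reward Analysis

**Lemma D.3.** On $(0,1)$, $\frac{d}{du}J(\bar\pi_u)\ge\Delta/3$.

*Proof.* Primes denote derivatives in $u$. All quantities differentiated below are rational functions of $u$.

Let $V_i$ solve $(I-P_i)V_i=r_{\pi_i}-J(\pi_i)$. By Proposition 4.2(a), we may take $0\le V_i\le2\bar\tau$. Put $\bar r=r_{\bar\pi_u}$. Let $\bar V$ solve $(I-\bar P)\bar V=\bar r-J(\bar\pi_u)$ and vanish at a fixed state. By Lemma D.2, $\mathrm{sp}(\bar V)\le2T$.

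Apply $\nu(\mathbf K-I)=0$ to the function $(s,i)\mapsto V_i(s)$. This gives

$$d(\bar r)=J(\pi_0)+u\Delta+\gamma F+\zeta\sum_i\nu_i(W-P_i)V_i,\qquad F=\sum_iw_{1-i}\,\nu_iK_i(V_{1-i}-V_i).$$

Since $dK=d$, we also have $d(\bar r)-J(\bar\pi_u)=\zeta\,d(W-\bar P)\bar V$. Hence

$$J(\bar\pi_u)=J(\pi_0)+u\Delta+\gamma F+\zeta G,\qquad G=\sum_i\nu_i(W-P_i)V_i-d(W-\bar P)\bar V.\tag{9}$$

**Bound on $F'$.** Run two $\mathbf K$-chains with the same redraw times and the same redrawn indices. A redraw occurs within $\lceil2/\gamma\rceil$ steps except with probability $e^{-2}$. No further redraw occurs in the $\bar n$ steps after the first, except with probability $\gamma\bar n\le1/40$. Given this, (4) couples the states except with probability $1/16$. Thus $\kappa(\mathbf K^k)\le1/2$ for $k=\lceil2/\gamma\rceil+\bar n\le3/\gamma$.

Each row of $\mathbf K'$ has $\ell_1$ norm at most $2\eta+2\gamma\le4\gamma$. Since $\nu'(I-\mathbf K)=\nu\mathbf K'$, Proposition 4.2(a) gives $\|\nu'\|_1\le24$. Differentiating $w_{1-i}$, $\nu_i$ and $K_i$ in turn,

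$$\gamma|F'|\le\gamma(1+24+2\eta)\,2\bar\tau\le0.27\Delta.$$

**Bound on $(\zeta G)'$.** Each entry of $\mathbf K$ is a product of two factors, each with logarithmic derivative at most $1/(w_0w_1)$ in absolute value.

The Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that $\nu_i(s)$ is proportional to a sum $Z_i(s)$ over spanning trees directed towards $(s,i)$. Each term is the product of the tree's $2S-1$ transition probabilities. Hence $|(\ln Z_i(s))'|\le4S/(w_0w_1)$. As $\lambda_1=Z_1/(Z_0+Z_1)$,

$$\Lambda:=\max_s|\lambda_1'(s)|\le\frac{2S}{w_0w_1}.$$

Differentiating the equation for $\bar V$ shows that $(I-\bar P)\bar V'$ equals $\bar r'+\bar P'\bar V$ plus a constant. By Proposition 4.2(a), $\mathrm{sp}(\bar V')\le C\Lambda T^2$. It follows that $|G|\le CT$ and $|G'|\le C(T+\Lambda T^2)$.

Now use $\zeta=\eta w_0w_1$, $|\zeta'|\le\eta$ and (3):

$$|(\zeta G)'|\le C\eta ST^2\le Cc_0\Delta.$$

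This $C$ does not depend on $c_0$ or $c_1$. Choose $c_0$ with $Cc_0\le1/4$. Differentiating (9) then gives a derivative of at least $(1-0.27-0.25)\Delta\ge\Delta/3$. ∎

## E Proof of Theorem 4.6

Each $\lambda_i(s)$ is a bounded rational function of $u$, so $\bar\pi_u$ extends continuously to $[0,1]$. The bound of Lemma D.2 persists at the endpoints, and $J(\bar\pi_u)$ is continuous there. By Lemma D.3, this path is improving, and it has $\tau_{mix}\le T$. It remains to join $\pi_0$ to $\bar\pi_0$. The other end is symmetric.

As $u\to0$, the identity $d=\nu_0K_0+\nu_1K_1$ shows that every limit point of $d$ is stationary for $P_0$. Thus $d\to d^{\pi_0}$. On the recurrent class $\mathcal R$ of $\pi_0$, we get $\lambda_1\le u/d\to0$. So $\bar\pi_0$ agrees with $\pi_0$ on $\mathcal R$, and the two have the same stationary law.

Under either policy, the chain is in $\mathcal R$ after $T$ steps with probability at least $3/4$, from any start. The expected hitting times of $\mathcal R$, denoted $h$ for $\pi_0$ and $\bar h$ for $\bar\pi_0$, are therefore at most $2T$.

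For $b\in\mathbb R$, put $h_b=\min(h,\bar h+b)$, so that $\mathrm{sp}(h_b)\le2T$. Consider any policy that follows $\pi_0$ where $h<\bar h+b$, follows $\bar\pi_0$ where $h>\bar h+b$, and mixes the two at ties. Its kernel $P$ satisfies $Ph_b\le h_b-1$ outside $\mathcal R$. By optional stopping, it hits $\mathcal R$ in expected time at most $2T$.

Such a policy reaches $\mathcal R$ within $16T$ steps except with probability $1/8$. From $\mathcal R$, it is within $1/8$ of $d^{\pi_0}$ after $3\tau_0$ further steps. Its mixing time is thus at most $19T$, and its average reward is $J(\pi_0)$.

Decrease $b$ from $2T+1$ to $-2T-1$. At each of the finitely many values where ties occur, pause and move the tied states linearly from $\pi_0$ to $\bar\pi_0$. This is a continuous path of such policies from $\pi_0$ to $\bar\pi_0$. Concatenating the three pieces gives an improving path from $\pi_0$ to $\pi_1$ with $\tau_{mix}\le19T$. ∎
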